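# A short convergence proof for a regularization algorithm for monotone and strictly pseudocontractive mappings, under a corrected control condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Latif and Qin stated that an inexact viscosity forward–backward algorithm in a Hilbert space converges strongly to a common solution of a monotone inclusion and a fixed point problem for a strict pseudocontraction. As printed, the statement is false. Their proof needs the relaxation parameters to satisfy $\limsup\gamma_n<1$, and if this is omitted there is a counterexample on the real line. We give a short, self-contained proof of the theorem with this condition restored, and also under a weaker ratio condition. Under the printed hypotheses alone, the same proof shows that the conclusion holds exactly when $x_{n+1}-x_n\to0$. The argument rests on one energy inequality and one use of weak compactness. It treats contractions and Meir–Keeler contractions together and does not use the two slow-variation hypotheses of the original.

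*Keywords:* Monotone mapping, strict pseudocontraction, forward–backward splitting, viscosity approximation, Meir–Keeler contraction.

*2010 MSC:* 47H05, 47H09, 47J25.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $Fix(T)$ for the fixed point set of a mapping $T$, and $Proj_F$ for the metric projection onto a nonempty closed convex set $F$.

Following [5], we call $S:C\to C$ a *Meir–Keeler contraction* if to each $\epsilon>0$ there corresponds $\eta>0$ with
$$\|x-y\|\le\epsilon+\eta\ \Longrightarrow\ \|Sx-Sy\|\le\epsilon\qquad(x,y\in C).$$
This class contains all contractions, as well as the mappings originally considered by Meir and Keeler [8].

A mapping $A:C\to H$ is *inverse $\kappa$-strongly monotone*, where $\kappa>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2\qquad(x,y\in C).$$
A mapping $T:C\to C$ is *$\lambda$-strictly pseudocontractive* [4], where $0\le\lambda<1$, if
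$$\|Tx-Ty\|^2\le\|x-y\|^2+\lambda\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).$$
On expanding the left side, this says precisely that $I-T$ is inverse $\frac{1-\lambda}{2}$-strongly monotone.

If $B:H\rightrightarrows H$ is maximal monotone and $s>0$, then $(I+sB)^{-1}$ is single-valued and defined on all of $H$ (Minty's theorem, see [3]). The forward–backward mapping of the pair $(A,B)$ is
$$J_s=(I+sB)^{-1}(I-sA):C\to H.$$

Halpern [6] approximated fixed points by averaging each step with a fixed anchor, using weights $\alpha_n$. Moudafi [9] replaced the anchor by a contraction, and Suzuki [12] allowed Meir–Keeler contractions. The conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$ suffice for Halpern's method when the mapping is averaged [13], but not for every nonexpansive mapping (see [14]).

To find a point of $F=(A+B)^{-1}(0)\cap Fix(T)$, Cho, Latif and Qin [5] start from $x_0\in C$ and iterate
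$$
\begin{cases}
w_n=\beta_nx_n+(1-\beta_n)Tx_n,\\
z_n=\alpha_nSx_n+(1-\alpha_n)w_n,\\
x_{n+1}=(1-\gamma_n)x_n+\gamma_ny_n,
\end{cases}
\qquad y_n\in C,\quad\|y_n-J_{h_n}z_n\|\le\mu_n. \tag{1.1}
$$
Here $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and, for some constants $\beta,\gamma,h,h'$,
$$
\begin{gathered}
\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum\mu_n<\infty,\\
0<\gamma\le\gamma_n,\qquad\lambda\le\beta_n\le\beta<1,\qquad0<h\le h_n\le h'<2\kappa.
\end{gathered}\tag{1.2}
$$
They also assume $h_n-h_{n-1}\to0$ and $\beta_n-\beta_{n-1}\to0$. Their Theorems 2.1 (for contractions) and 2.2 (for Meir–Keeler contractions) assert that, if $F\neq\emptyset$, then $x_n$ converges in norm to the fixed point of $Proj_FS$.

**These statements cannot be proved as printed.** Their proof applies a lemma of Suzuki [11] that requires $\limsup\gamma_n<1$, which is not among the hypotheses. Example 2.2 below satisfies every printed hypothesis and diverges.

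In this article we assume (1.2) and $F\ne\emptyset$. We prove the asserted convergence whenever $\alpha_n=o(\theta_n)$, where
$$\theta_n=(1-\gamma_n)+(\beta_n-\lambda)\ge0.$$
This includes the case $\limsup\gamma_n<1$. Without any condition on $\theta_n$, we prove that the asserted convergence is equivalent to $x_{n+1}-x_n\to0$.

The proof in [5] quotes six lemmas, compares consecutive steps, derives a chain of residual limits, and treats Meir–Keeler contractions by a second argument with an auxiliary iteration. A later and more flexible method combines Maingé's subsequence lemma [7] with Xu's recursion lemma [15]. See Saejung and Yotkaew [10] and Aoyama and Toyoda [1], and see [2] for a recent finite-dimensional variant. The closest general results we know are [1, Theorems 3.1 and 4.6], on exact iterations of strongly nonexpansive sequences, where viscosity again requires an auxiliary iteration.

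The proof below needs no comparison of consecutive steps, no lemma on real sequences and no auxiliary iteration. We show that, from some index on, the term contributed by the anchor is absorbed by the decrease in that same step, up to an arbitrarily small multiple of $\alpha_n$. What remains is a linear recursion.

This absorption is a form of a known device, in which the residual divided by $\alpha_n$ is kept inside the perturbation term of Xu's lemma. We recall that device from work on split fixed point problems such as [16], and do not claim it. Nor do we claim priority for relaxing the control conditions of Halpern-type methods; see, for instance, [17].

Besides Minty's theorem, we use only the basic properties of projections and weak convergence, and the relations
$$\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle, \tag{1.3}$$
$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2. \tag{1.4}$$

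Two lemmas prepare the proof. The conclusions of the first are standard (see [3]). We derive them all from one inequality, and they will serve for $T$ as well as for $(A,B)$.

**Lemma 1.1.** *Let $A:C\to H$ be inverse $\kappa$-strongly monotone, let $B$ be maximal monotone, and put $Z=(A+B)^{-1}(0)\subset C$.*

(a) *If $x\in C$, $p\in Z$ and $s>0$, then $\|J_sx-p\|^2\le\|x-p\|^2-\left(1-\frac{s}{2\kappa}\right)\|x-J_sx\|^2$.*

(b) *If $x_k\in C$, $x_k\rightharpoonup\hat x$, $\inf s_k>0$ and $x_k-J_{s_k}x_k\to0$, then $\hat x\in Z$.*

(c) *$Z$ is closed and convex.*

*Proof.* For $x,y\in C$ and $s,t>0$, put $f=x-J_sx$ and $g=y-J_ty$. The point $J_sx$ is characterized by $f/s-Ax\in B(J_sx)$. In particular, $f=0$ if and only if $x\in Z$. Write $a=Ax-Ay$. Since $J_sx-J_ty=x-y-(f-g)$, monotonicity of $B$ gives
$$
\Big\langle\frac fs-\frac gt,\ x-y-(f-g)\Big\rangle\ge\langle a,x-y-(f-g)\rangle\ge\kappa\|a\|^2-\|a\|\|f-g\|\ge-\frac{\|f-g\|^2}{4\kappa}. \tag{1.5}
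$$

(a) With $y=p$ we have $g=0$, so $\langle f,x-p\rangle\ge(1-\frac s{4\kappa})\|f\|^2$. Insert this in the expansion of $\|x-p-f\|^2$.

(b) As $C$ is weakly closed, $\hat x\in C$. Take $x=x_k$, $s=s_k$, $y=\hat x$ and $t=\kappa$ in (1.5). Both $f$ and $f/s$ tend to $0$ in norm, so in the limit $-\|g\|^2/\kappa\ge-\|g\|^2/(4\kappa)$. Hence $g=0$.

(c) We have $Z=\{p\in C:\|J_\kappa x-p\|\le\|x-p\|\text{ for all }x\in C\}$: one inclusion is (a), and the other follows by taking $x=p$. After squaring, each of these conditions is an affine inequality in $p$. □

The second lemma is an affine version of an estimate of Suzuki [12], together with the corresponding case of the Meir–Keeler theorem [8].

**Lemma 1.2.** *Let $S:C\to C$ be a Meir–Keeler contraction. For each $\epsilon>0$ there is $q\in(0,1)$ such that*
$$\|Sx-Sy\|\le q\|x-y\|+(1-q)\epsilon\qquad(x,y\in C). \tag{1.6}$$
*If $F\subset C$ is nonempty, closed and convex, then $Proj_FS$ has exactly one fixed point.*

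*Proof.* Applying the definition with $\|x-y\|$ in place of $\epsilon$ shows that $S$ is nonexpansive. Given $\epsilon$ and its $\eta$, put $q=\epsilon/(\epsilon+\eta)$. Cut the segment $[x,y]$ into $m\ge0$ pieces of length $\epsilon+\eta$ and one piece of length $r<\epsilon+\eta$. Then
$$\|Sx-Sy\|\le m\epsilon+\min\{r,\epsilon\}\le qm(\epsilon+\eta)+qr+(1-q)\epsilon,$$
which is (1.6).

The nonexpansive mapping $U=Proj_FS$ also satisfies (1.6). Fix $x\in C$. Since
$$\|U^{k+1}x-x\|\le q\|U^kx-x\|+\epsilon+\|Ux-x\|,$$
the number $R=\sup_k\|U^kx-x\|$ is finite. Iterating (1.6) gives $\|U^{n+k}x-U^nx\|\le q^nR+\epsilon$. As $\epsilon$ is arbitrary, $\{U^nx\}$ is Cauchy, and its limit is a fixed point. By (1.6), any two fixed points are within $\epsilon$ of each other for every $\epsilon>0$. □

## 2. Main results

One theorem covers both kinds of contraction.

**Theorem 2.1.** *Let $T:C\to C$ be $\lambda$-strictly pseudocontractive, $A:C\to H$ inverse $\kappa$-strongly monotone, $B$ maximal monotone on $H$, and $S:C\to C$ a Meir–Keeler contraction. Suppose that $F=(A+B)^{-1}(0)\cap Fix(T)\neq\emptyset$, and let $\{x_n\}$ be generated by (1.1) under the conditions (1.2). Assume one of the following:*

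(i) *$\alpha_n=o(\theta_n)$, where $\theta_n=(1-\gamma_n)+(\beta_n-\lambda)$. This holds, in particular, if $\limsup\gamma_n<1$ or $\liminf\beta_n>\lambda$.*

(ii) *$\|x_{n+1}-x_n\|\to0$.*

*Then $\{x_n\}$ converges in norm to the unique point $\bar x$ with $\bar x=Proj_FS\bar x$. Conversely, this convergence implies* (ii).

*Proof.* The converse is obvious. For the direct statement, note that $w_n$ is the forward–backward step from $x_n$ for the pair $(I-T,0)$, with step size $1-\beta_n\ge1-\beta>0$. The zero set of this pair is $Fix(T)$, so Lemma 1.1 applies to both sets defining $F$. In particular $F$ is closed and convex, and Lemma 1.2 provides $\bar x$. Put
$$u=S\bar x-\bar x,\qquad d_n=\|x_n-\bar x\|,\qquad v_n=J_{h_n}z_n,\qquad c=1-\frac{h'}{2\kappa}>0.$$
Since $1-\frac{1-\beta_n}{1-\lambda}\ge\beta_n-\lambda$, Lemma 1.1(a) gives
$$
\begin{aligned}
\|w_n-\bar x\|^2&\le d_n^2-(\beta_n-\lambda)\|x_n-w_n\|^2,\\
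\|v_n-\bar x\|^2&\le\|z_n-\bar x\|^2-c\|z_n-v_n\|^2.
\end{aligned}\tag{2.1}
$$
Fix $\epsilon>0$, take $q$ from (1.6), and let $\tau_n=(1-q)\alpha_n\gamma_n$. Then $\tau_n\in[0,1]$ and $\sum\tau_n=\infty$.

*Boundedness.* We have
$$z_n-\bar x=\big[\alpha_n(Sx_n-S\bar x)+(1-\alpha_n)(w_n-\bar x)\big]+\alpha_nu. \tag{2.2}$$
By (1.6) and (2.1),
$$d_{n+1}\le(1-\gamma_n)d_n+\gamma_n\|z_n-\bar x\|+\mu_n\le(1-\tau_n)d_n+\tau_n\Big(\epsilon+\frac{\|u\|}{1-q}\Big)+\mu_n.$$
Hence $d_n\le\max\{d_0,\ \epsilon+\|u\|/(1-q)\}+\sum_k\mu_k$. So $x_n$, $Sx_n$, $w_n$ and $z_n$ are bounded, and $z_n-w_n=\alpha_n(Sx_n-w_n)\to0$.

*The energy inequality.* By (1.6) and convexity of the square, $\|Sx_n-S\bar x\|^2\le qd_n^2+(1-q)\epsilon^2$. Applying (1.3) and (1.4) to (2.2) therefore gives
$$\|z_n-\bar x\|^2\le\alpha_n\big(qd_n^2+(1-q)\epsilon^2\big)+(1-\alpha_n)\|w_n-\bar x\|^2+2\alpha_n\langle u,z_n-\bar x\rangle.$$
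Applying them to $x_{n+1}=[(1-\gamma_n)x_n+\gamma_nv_n]+\gamma_n(y_n-v_n)$ gives, with $M=2\sup d_n$,
$$d_{n+1}^2\le(1-\gamma_n)d_n^2+\gamma_n\|v_n-\bar x\|^2-\gamma_n(1-\gamma_n)\|x_n-v_n\|^2+M\mu_n.$$
Combining these two inequalities with (2.1), we obtain
$$d_{n+1}^2\le(1-\tau_n)d_n^2+\tau_n\epsilon^2+\gamma_n\big(2\alpha_n\langle u,z_n-\bar x\rangle-D_n\big)+M\mu_n, \tag{2.3}$$
where
$$D_n=c\|z_n-v_n\|^2+(1-\alpha_n)\theta_n\rho_n^2,\qquad\rho_n=\min\{\|x_n-w_n\|,\|x_n-v_n\|\}.$$

*Absorption.* Let $\delta=(1-q)\epsilon^2$. We claim that
$$2\alpha_n\langle u,z_n-\bar x\rangle-D_n\le\delta\alpha_n\quad\text{for all large }n. \tag{2.4}$$
Suppose this fails for infinitely many $n$, and consider only those indices. Since $D_n\ge0$ and $\{z_n\}$ is bounded, they satisfy
$$\alpha_n>0,\qquad2\langle u,z_n-\bar x\rangle>\delta,\qquad D_n=O(\alpha_n).$$
The last relation gives $z_n-v_n\to0$. Also $\rho_n\to0$: under (i) because $\rho_n^2=O(\alpha_n/\theta_n)$, and under (ii) because $\rho_n\le\|x_n-v_n\|\le\|x_{n+1}-x_n\|/\gamma+\mu_n$.

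Thus the distances between $w_n$, $z_n$ and $v_n$ tend to $0$, and $x_n$ lies within $\rho_n$ of one of them. So $x_n-w_n\to0$ and $x_n-z_n\to0$. Along a subsequence, $x_n$ and $z_n$ converge weakly to a common point $\hat x$. Lemma 1.1(b), applied to $x_n-w_n\to0$ and to $z_n-v_n\to0$, gives $\hat x\in F$. Because $\bar x=Proj_F(\bar x+u)$, it follows that $\langle u,\hat x-\bar x\rangle\le0$. This contradicts $2\langle u,z_n-\bar x\rangle>\delta$ and proves (2.4).

*Conclusion.* Put $e_n=d_n^2-2\epsilon^2$. Since $\gamma_n\delta\alpha_n=\tau_n\epsilon^2$, (2.3) and (2.4) give $e_{n+1}\le(1-\tau_n)e_n+M\mu_n$ for all large $n$. Hence, for large $m$ and all $n>m$,
$$e_n\le e_m\prod_{k=m}^{n-1}(1-\tau_k)+M\sum_{k\ge m}\mu_k.$$
The product tends to $0$ as $n\to\infty$. Letting $n\to\infty$ and then $m\to\infty$ yields $\limsup d_n^2\le2\epsilon^2$. As $\epsilon$ was arbitrary, $x_n\to\bar x$. □

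The next example shows that some hypothesis must be added to those of [5], and that the little $o$ in (i) is sharp. For $K=0$ it is an instance of the known failure of Halpern's iteration with irregular weights (compare [14]).

**Example 2.2.** Let $H=C=\mathbb R$, $A=B=0$, $Tx=-x$ and $Sx=1$. Take $\kappa=h_n=1$ and $\lambda=\beta_n=\mu_n=0$. Then $F=\{0\}$ and $y_n=z_n$. Fix $K\ge0$ and put
$$
\alpha_n=\begin{cases}\frac1{n+2},&n\text{ even},\\0,&n\text{ odd},\end{cases}\qquad\gamma_n=\frac1{1+K\alpha_n},\qquad a=\frac1{1+2K},\qquad x_0=-a.
$$
Every hypothesis of [5, Theorems 2.1 and 2.2] holds. If $n$ is even and $x_n=-a$, then $z_n=\alpha_n+(1-\alpha_n)a=a(1+2K\alpha_n)$, and so
$$x_{n+1}=\gamma_n(z_n+K\alpha_nx_n)=a.$$
If $n$ is odd, then $x_{n+1}=-x_n$. Thus $x_n=(-1)^{n+1}a$, which diverges.

Here $\theta_n=K\gamma_n\alpha_n$ with $\gamma_n\to1$, and $K$ is arbitrary. So (i) cannot be weakened to "$\theta_n\ge L\alpha_n$ for all large $n$" for any fixed $L$.

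The vanishing weights are inessential. Replace $\alpha_n$ by $4^{-n}a$ for odd $n$, keeping $\gamma_n$. Each step is a nonexpansive function of $x_n$, so each iterate moves by at most $2a\sum_{n\text{ odd}}4^{-n}<a$, and the sequence still diverges.

**Remark 2.3.** Theorem 2.1 gives the conclusion of [5, Theorems 2.1 and 2.2] in every instance in which that conclusion is true. However, (ii) is a condition on the orbit. We do not characterize the control sequences violating (i) for which convergence holds for all admissible mappings. That question contains Reich's problem on Halpern's iteration, discussed in [13, 14].

Taking $\lambda=\beta_n=0$ in Theorem 2.1 gives the nonexpansive case.

**Corollary 2.4.** *Let $A$, $B$ and $S$ be as in Theorem 2.1, let $T:C\to C$ be nonexpansive, and suppose that $F=(A+B)^{-1}(0)\cap Fix(T)\ne\emptyset$. Let $\{x_n\}$ be generated by (1.1) under (1.2) with $\lambda=\beta_n=0$. If $\alpha_n=o(1-\gamma_n)$, then $\{x_n\}$ converges in norm to the fixed point of $Proj_FS$.*

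Finally, let $B$ be the normal cone operator of $C$. It is maximal monotone with resolvent $Proj_C$ (see [3]), and $(A+B)^{-1}(0)$ is the set
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$

**Corollary 2.5.** *Let $T$, $A$ and $S$ be as in Theorem 2.1, and suppose that $F=VI(C,A)\cap Fix(T)\neq\emptyset$. Let $\{x_n\}$ be generated by (1.1) under (1.2) with $J_{h_n}=Proj_C(I-h_nA)$. If* (i) *or* (ii) *holds, then $\{x_n\}$ converges in norm to the fixed point of $Proj_FS$.*

These are corrected forms of [5, Corollaries 2.3–2.6], whose printed versions are also refuted by Example 2.2.
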